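# A logarithmic barrier for feedback control in stochastic advertising models with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giordano and Yurchenko-Tytarenko solve an advertising problem for Volterra Ornstein–Uhlenbeck goodwill up to an error $O(n^{-h/2})$ by replacing the $h$-Hölder kernel $K$ with its Bernstein polynomial. Their terminal reward is linear. We show that a polynomial worst-case rate is impossible once the reward is a strictly concave quadratic and the firm observes the goodwill but not the driving noise. Let $0<h<1$, and consider kernels with $K(0)=1$ and a fixed bound on the Hölder constant. Among deterministic schemes that use $n$ values of $K$, the smallest worst-case regret has the exact order $(\log n)^{-\min\{4h,1+h\}/(1-h)}$, with an extra factor $\log\log n$ when $h=1/3$. The lower bound allows adaptive sampling, nonlinear feedback and exact continuous observation of the goodwill. The Bernstein polynomial, combined with a regularized filter, attains this order. The upper bound rests on a sharp stability estimate for convolution equations of the first kind with such kernels.

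**Keywords:** *Volterra Ornstein–Uhlenbeck process, optimal advertising, output feedback, Bernstein polynomials, minimax regret*

**MSC 2020:** 60H20, 93E20, 93E11, 45D05, 90B60

## 1. Introduction

Since the work of Nerlove and Arrow [18], advertising has commonly been modelled as an investment in a depreciating stock of goodwill. Stochastic models in which the investment acts with a lag have been built from delay equations [10] and, by Giordano and Yurchenko-Tytarenko [8], from the Volterra equation
$$
X(t)=X_0+\int_0^tK(t-s)\big(\alpha u(s)-\beta X(s)\big)ds+\sigma\int_0^tK(t-s)\,dW(s),\qquad t\in[0,T]. \tag{1.1}
$$
Here $\alpha,\beta,\sigma>0$, $X_0\in\mathbb R$, $W$ is a Brownian motion and $u$ is the spending rate. Consider the reward
$$
J_K(u):=\mathbb E\Big[-a_1\int_0^Tu^2(s)\,ds+a_2X(T)-a_3X(T)^2\Big],\qquad a_1,a_2>0. \tag{1.2}
$$
The case $a_3=0$ is treated in [8]. An $h$-Hölder kernel is replaced there by its Bernstein polynomial of degree $n$, which requires $n+1$ values of $K$ and has a Markovian lift. The resulting control loses at most $Cn^{-h/2}$ [8, Theorem 3.5].

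For $a_3=0$ the optimal control is deterministic, so it does not matter what the firm observes. The natural next step is $a_3>0$, which expresses diminishing returns to goodwill and makes the control react to the noise. If $W$ is observed, as in [8], the Bernstein scheme keeps a polynomial rate (Remark 2.3). A firm, however, measures $X$ and not $W$. When $K(0)\ne0$ the distinction looks harmless, because convolution with $K$ is injective by Titchmarsh's theorem [19].

We prove that the distinction changes the rate completely. Fix $a_3>0$, $h\in(0,1)$ and $H>0$, and put
$$
\mathcal K:=\big\{K:[0,T]\to\mathbb R\;:\;K(0)=1,\ |K(t)-K(s)|\le H|t-s|^h\big\},
$$
$$
\rho(\lambda):=\begin{cases}\lambda^{-4h/(1-h)},&0<h<1/3,\\ \lambda^{-2}\log\lambda,&h=1/3,\\ \lambda^{-(1+h)/(1-h)},&1/3<h<1.\end{cases} \tag{1.3}
$$
Suppose that a feedback from $X$ is designed deterministically from $n$ values of the kernel. Our main result, Theorem 2.5, says that the best worst-case regret over $\mathcal K$ has the exact order $\rho(\log n)$. This holds for every $H>0$, so the obstruction is present arbitrarily close to the memoryless model $K\equiv1$. In contrast, the regret can be made arbitrarily small if $K\in\mathcal K$ is known exactly.

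The obstruction comes from zeros of the Laplace transform of the kernel. Recovering $W$ from $X$ in the presence of a zero with real part $\lambda$ amplifies errors by $e^{\lambda t}$. When $\lambda$ is a large multiple of $\log n$, the uncertainty between the sampling points is therefore enough to hide part of the noise. The Hölder condition permits $N$ such zeros at a frequency $\omega\approx(N\lambda)^{1/(1-h)}$. They hide this frequency for a time of order $N/\lambda$, at a cost of order $\omega^{-2h}N/\lambda$. The worst choice is $N=1$ for $h>1/3$ and $N\approx\lambda$ for $h<1/3$. At $h=1/3$ all scales contribute equally.

Let us compare this with earlier work. Abi Jaber, Miller and Pham [1] solve linear-quadratic Volterra problems for kernels that are Laplace transforms and prove stability of the value with respect to the kernel. More general kernels are treated in [12, 21], and Bernstein approximations are used for hedging in [3]. The strategies in these papers have access to the noise or to an auxiliary lifted state.

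It is classical that zeros in the right half-plane limit filtering [14], that Blaschke factors hide the shocks driving a time series [16], and that partially observed control is sensitive to model errors [5, 13]. The closest lower bounds known to us are those of Lee, Tsiamis, Matni, Morari and Lygeros [15]. They concern controllers learned from data for finite-dimensional systems and include an example with such a zero. We know of no earlier determination of the rate over a Hölder class of kernels. The scale $\lambda^{1/(1-h)}$ also occurs in the Gevrey threshold of Colombini, De Giorgi and Spagnolo [2] for wave equations with Hölder coefficients. Our proofs borrow the duality between linear estimation and conditional stability [4], the state-space description of all-pass filters [9], and Le Cam's two-point argument [20].

Section 2 expresses the regret as a tracking error and states the main theorem. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 contains two examples and comments on the scope of the result.

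## 2. Feedback from the observed goodwill

### 2.1. Preliminaries

We write $[f]_h$ for the Hölder seminorm and $\|f\|_{C^h}:=\|f\|_\infty+[f]_h$. Further, $(f*g)(t):=\int_0^tf(t-s)g(s)ds$ and $(f*dU)(t):=\int_0^tf(t-s)dU(s)$. The unit for convolution is $\mathbb I$, and $\widehat f(z):=\int_0^\infty e^{-zr}f(r)dr$.

**Remark 2.1.** From now on $a_3>0$. The letters $c,C$ stand for positive constants that depend only on $T,h,H,\alpha,\beta,\sigma,X_0,a_1,a_2,a_3$, unless stated otherwise. Different occurrences need not be equal.

The resolvent $R=R_K$ of a continuous kernel is the continuous solution of $R=K-\beta K*R$; see [11, Chapter 2]. Equivalently, $(\mathbb I+\beta K)*(\mathbb I-\beta R)=\mathbb I$. For a second kernel $\tilde K$ with resolvent $\tilde R$, this gives
$$
\tilde R-R=(\mathbb I-\beta R)*(\mathbb I-\beta\tilde R)*(\tilde K-K). \tag{2.1}
$$
Gronwall's inequality bounds $R$ uniformly over $\mathcal K$. The defining equation and (2.1) then show that, for $K,\tilde K\in\mathcal K$,
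$$
R(0)=1,\qquad\|R\|_{C^h}\le C,\qquad\|\tilde R-R\|_\infty\le C\|\tilde K-K\|_\infty. \tag{2.2}
$$
The solution of (1.1) is
$$
X=X_0+R*dU,\qquad dU:=(\alpha u-\beta X_0)dt+\sigma dW,\quad U(0)=0. \tag{2.3}
$$
Let $J^*(K)$ be the supremum of $J_K$ over square integrable controls adapted to $W$. Define
$$
Y_K(t):=y_K+\int_0^tR(T-s)\big(\alpha u(s)ds+\sigma dW(s)\big),\qquad y_K:=X_0\Big(1-\beta\int_0^TR\Big)-\frac{a_2}{2a_3},
$$
$$
p(t):=\Big(\frac1{a_3}+\frac{\alpha^2}{a_1}\int_0^{T-t}R^2\Big)^{-1},\qquad\gamma_K(t):=\frac\alpha{a_1}\,p(t)R(T-t).
$$

**Proposition 2.2.** *Let $K,\tilde K\in\mathcal K$. Let $W$ be a Brownian motion on any filtered probability space, and let $u$ be progressively measurable with $\|u\|_2^2:=\mathbb E\int_0^Tu^2<\infty$. Then*

1) $J^*(K)-J_K(u)=a_1\,\mathbb E\int_0^T(u+\gamma_KY_K)^2dt$;

2) $\|u\|_2^2\le C\big(1+J^*(K)-J_K(u)\big)$;

3) $\sup_t\mathbb E\big|\gamma_K(t)Y_K(t)-\gamma_{\tilde K}(t)Y_{\tilde K}(t)\big|^2\le C\|K-\tilde K\|_\infty^2(1+\|u\|_2^2)$, *where both processes are built from the same pair $(u,W)$.*

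*Proof.* By (2.3), $Y_K(T)=X(T)-a_2/(2a_3)$. Also $p(T)=a_3$ and $p'=a_1\gamma_K^2$. Itô's formula for $pY_K^2$ gives
$$
J_K(u)=\frac{a_2^2}{4a_3}-p(0)y_K^2-\sigma^2\int_0^Tp(t)R(T-t)^2dt-a_1\mathbb E\int_0^T(u+\gamma_KY_K)^2dt.
$$
The last term vanishes for the $W$-adapted solution of the linear equation $u=-\gamma_KY_K$, which proves 1). For 2), substitute $u=(u+\gamma_KY_K)-\gamma_KY_K$ into the definition of $Y_K$ and apply Gronwall's inequality. Item 3) follows from (2.2) and the Itô isometry, since $y_K$ and $\gamma_K$ are Lipschitz functions of $R$ on bounded sets. ∎

The Bernstein polynomial of $K\in\mathcal K$ is
$$
K_n(t):=T^{-n}\sum_{k=0}^nK\Big(\frac{kT}n\Big)\binom nkt^k(T-t)^{n-k}.
$$
It preserves the value at zero and the Hölder constant, and by [22, Theorem 1 and Proposition 2],
$$
K_n\in\mathcal K,\qquad\|K-K_n\|_\infty\le H(T/2)^hn^{-h/2}. \tag{2.4}
$$

**Remark 2.3.** A firm that observes $W$ can use the control $u=-\gamma_{K_n}Y_{K_n}$. By Proposition 2.2 and (2.4), it loses at most $Cn^{-h}$.

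### 2.2. Sampling schemes and formulation of the main result

**Definition 2.4.** A *feedback* is a progressively measurable map $\pi:[0,T]\times C([0,T])\to\mathbb R$. A *closed-loop solution* for $(\pi,K)$ is a continuous weak solution of (1.1) with $u(t)=\pi(t,X)$ and $\|u\|_2<\infty$. The *regret* $\operatorname{Reg}(\pi,K)$ is the infimum of $J^*(K)-J_K(u)$ over closed-loop solutions, with $\inf\emptyset=\infty$.

An *$n$-point scheme* evaluates $K$ at $n$ points of $[0,T]$, each chosen as a deterministic function of the values already seen. It returns a feedback $\pi_K$ that depends on $K$ only through these values.

All other parameters of the model are known to the scheme. The feedback may have unlimited memory and may try to learn the kernel from the observed path.

**Theorem 2.5.** *Let $h\in(0,1)$, $H>0$ and $a_3>0$. There exist $c,C>0$ such that, for all sufficiently large $n$,*
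$$
c\,\rho(\log n)\le\inf_{n\text{-point schemes}}\ \sup_{K\in\mathcal K}\operatorname{Reg}(\pi_K,K)\le C\,\rho(\log n).
$$
*The upper bound is attained by an affine feedback computed from the Bernstein polynomial $K_{n-1}$.*

The two inequalities follow from Theorems 3.3 and 4.4.

## 3. Approximate feedback for Hölder kernels

### 3.1. Stability of deconvolution

In this subsection $z=x+i\omega$. We use two standard facts about the Hardy–Littlewood maximal operator $\mathcal M$ [7, Chapter I]. It is bounded on $L^2(\mathbb R)$. It also dominates convolution with any nonnegative even function that decreases on $\mathbb R_+$ and has integral at most one.

**Proposition 3.1.** *Let $\phi:\mathbb R\to\mathbb R$ be bounded and vanish on $(-\infty,0]$, with $[\phi]_h\le1$. Then*
$$
|\widehat\phi(z)|\le4|z|^{-h}/x,\qquad x>0. \tag{3.1}
$$
*If $\phi$ also vanishes on $[2T,\infty)$, then for $\Xi\ge1$ and $\xi>0$,*
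$$
\int_{\Xi\le|\omega|\le2\Xi}\ \sup_{x\ge\xi}|\widehat\phi(x+i\omega)|^2d\omega\le C\,\Xi^{-2h}\min\{1,1/\xi\}. \tag{3.2}
$$

*Proof.* For $d>0$,
$$
(1-e^{-zd})\widehat\phi(z)=\int_0^\infty e^{-zr}\big(\phi(r)-\phi(r-d)\big)dr.
$$
With $d=1/|z|$ we have $|1-e^{-zd}|\ge3-e>1/4$, which gives (3.1). With $d=1/\Xi$ we have $|1-e^{-zd}|\ge\sin1$ on the band in (3.2). The right-hand side is the Poisson integral of its values on the line $x=\xi$. By the maximal and Plancherel theorems, the integral in (3.2) is at most $C\int_0^{2T+1}e^{-2\xi r}\Xi^{-2h}dr$. ∎

The next result is a quantitative form of Titchmarsh's theorem.

**Theorem 3.2.** *For every $H'>0$ there exist $C,\varepsilon_0>0$, depending only on $T,h,H'$, with the following property. Let $R(0)=1$, $[R]_h\le H'$, $t\in(0,T]$ and $\varepsilon\in(0,\varepsilon_0]$. If a real function $v$ satisfies*
$$
\|v\|_{L^2([0,t])}\le1,\qquad\|R*v\|_{L^2([0,t])}\le\varepsilon,
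$$
*then, for all $\phi\in C^h([0,T])$,*
$$
|(\phi*v)(t)|\le C\|\phi\|_{C^h}\sqrt{\rho\big(\log(1/\varepsilon)\big)}.
$$

*Proof.* Put
$$
\lambda:=\frac{\log(1/\varepsilon)}{6T},\qquad\Omega:=\lambda^{1/(1-h)},\qquad\rho_0:=\frac\lambda{\Omega^2}=\frac{\Omega^{-2h}}\lambda,\qquad\Theta(\omega):=1+\frac{|\omega|^{1-h}}\lambda.
$$
We take $\lambda$ large. Then $\rho_0\le\rho(\lambda)$, and positive powers of $\varepsilon$ are negligible against powers of $1/\lambda$.

Let $\Phi$ be the set of functions on $\mathbb R$ that vanish outside $[0,2T]$ and have $[\phi]_h\le1$. Define
$$
\mathcal N:=\sqrt{\rho_0}+\sup_{\phi\in\Phi}|(\phi*v)(t)|,\qquad A:=\mathcal N/\sqrt{\rho_0}\in[1,\infty).
$$

*Step 1: reduction to a bound on $\mathcal N$.* Extend $R$ by the constant $R(T)$ beyond $T$, extend $v$ by zero, and let $y:=R*v$, with $y=0$ at negative times. The function $y$ is Hölder continuous of order $h\wedge\frac12$ with constant $C$. Averaging over $[t-\varepsilon,t]$ gives $|y(t)|\le C\varepsilon^{h\wedge1/2}\le\mathcal N$.

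For $\phi\in C^h([0,T])$, the function $\phi-\phi(0)R$ vanishes at zero. After reflection about $T$ it becomes a multiple of an element of $\Phi$. Hence
$$
|(\phi*v)(t)|\le C\|\phi\|_{C^h}\mathcal N, \tag{3.3}
$$
and it suffices to prove $\mathcal N\le C\sqrt{\rho(\lambda)}$. Applying (3.3) to $R(r+\cdot)$ also shows that $|y(t+r)|\le C\mathcal N$ for all $r\ge0$.

Set
$$
f(z):=\int_0^te^{zr}v(t-r)dr,\qquad m(z):=z\widehat R(z),\qquad G(z):=\int_{-t}^\infty e^{-zr}y(t+r)dr.
$$
Then $mf=zG$ for $x>0$. Split $G=G_-+G_+$ according to the sign of $r$. For $0<x\le3\lambda$ we have $e^{xT}\varepsilon\le\sqrt\varepsilon$, so
$$
|G_-(z)|\le C\sqrt\varepsilon\quad(0<x\le3\lambda),\qquad|G_+(z)|\le C\mathcal N/x\quad(x>0). \tag{3.4}
$$
Similarly, Plancherel's theorem gives
$$
\int_{\mathbb R}|G(x+i\omega)|^2d\omega\le C\mathcal N^2/\lambda,\qquad\lambda\le x\le3\lambda. \tag{3.5}
$$
Finally, (3.1) applied to $R-1$ yields
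$$
|m(z)-1|\le4H'|z|^{1-h}/x. \tag{3.6}
$$

*Step 2: division by $m$.* We claim that, for some constant $C_1$,
$$
\int_{\mathbb R}|f(2\lambda+i\omega)|^2e^{-2C_1\Theta(\omega)}d\omega\le CA^2. \tag{3.7}
$$
Fix $\omega$ and put $z_0:=2\lambda+i\omega$ and $\Lambda:=(4+16H')\lambda\Theta(\omega)$. Let $D$ be the open disc with centre $\Lambda+i\omega$ and radius $\Lambda$. For large $\lambda$, (3.6) gives $|m-1|\le\Lambda/(2x)$ in $D$. Thus $|m|\le3\Lambda/x$ in $D$, and $|m|\ge1/2$ at the centre. Since $|z-i\omega|^2\le2\Lambda x$ in $D$, the function
$$
S(z):=-\log\Big|\frac{m(z)(z-i\omega)^2}{6\Lambda^2}\Big|
$$
is nonnegative and superharmonic there. It satisfies $S\ge-\log|m|$, and it is at most $\log12$ at the centre.

The mean of $S$ over the concentric circle through $z_0$ is therefore at most $\log12$. Looking at the arc of length $\lambda$ centred at $z_0$, we find a point $z_1$ on this circle with $|z_1-z_0|\le\lambda/2$ and $S(z_1)\le C\Lambda/\lambda$. The disc of radius $\lambda$ about $z_1$ lies in $D$ and contains $D_0:=\{|z-z_0|<\lambda/2\}$. Hence the mean of $S$ over $D_0$ is at most $4S(z_1)\le C\Theta(\omega)$.

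We have $\log|f|\le\log|zG|+S$, and $\log|f|$ is subharmonic. By Jensen's inequality,
$$
|f(z_0)|^2\le e^{C\Theta(\omega)}\frac1{|D_0|}\iint_{D_0}|zG(z)|^2.
$$
On $D_0$ we have $|z|\le3\lambda+|\omega|\le4\Omega\,\Theta(\omega)^{1/(1-h)}$. Absorb the power of $\Theta$ into the exponential, integrate in $\omega$ and use (3.5). This gives (3.7), because $\Omega^2\mathcal N^2/\lambda=A^2$.

*Step 3: interpolation.* The functions
$$
f_0(\omega):=|f(i\omega)|,\qquad f_1(\omega):=A^{-1}e^{-C_1\Theta(\omega)}|f(2\lambda+i\omega)|
$$
have $L^2$ norms at most $C$. The Poisson kernels of the two sides of the strip $0<x<2\lambda$ are
$$
P_j(x,\omega)=\frac1{4\lambda}\,\frac{\sin(\pi x/2\lambda)}{\cosh(\pi\omega/2\lambda)-(-1)^j\cos(\pi x/2\lambda)},\qquad j=0,1.
$$
Their masses are $1-x/2\lambda$ and $x/2\lambda$. For $0<x\le\lambda$ we have $P_j\le C/x$ and $P_1\le Cx\lambda^{-2}e^{-|\omega|/\lambda}$. In particular,
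$$
\int P_1(x,\omega-\omega')\Theta(\omega')d\omega'\le Cx\Theta(\omega)/\lambda.
$$
As $f$ is bounded in the strip, $\log|f|$ is dominated by the Poisson integral of its boundary values. Jensen's inequality now gives, for $0<x\le\lambda$,
$$
|f(x+i\omega)|\le A^{x/2\lambda}e^{Cx\Theta(\omega)/\lambda}\,\Psi(x,\omega),\qquad\Psi(x,\omega):=\sum_{j=0}^1\int P_j(x,\omega-\omega')f_j(\omega')d\omega'. \tag{3.8}
$$
Moreover, $\Psi\le\mathcal Mf_0+\mathcal Mf_1$, and $\Psi\le Cx^{-1/2}$ by the Cauchy–Schwarz inequality.

*Step 4: a contour integral.* For $\phi\in\Phi$, Parseval's identity reads
$$
(\phi*v)(t)=\frac1{2\pi i}\int_{i\mathbb R}\widehat\phi(z)f(z)\,dz.
$$
The integrand is entire and tends to zero as $|\omega|\to\infty$, uniformly in $0\le x\le\lambda$. Let $\eta\in(0,1)$ be a small constant. We move the contour to one made of three parts:

- the vertical segment $x=\lambda$, $|\omega|\le\eta\Omega$;
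- the two curves $x=x(\omega):=\lambda/(\Theta(\omega)+\log A)$, $|\omega|\ge\eta\Omega$;
- the two horizontal segments that join them.

On the half-strip $x\ge\lambda$, $|\omega|\le\eta\Omega$ we have $|z|^{1-h}/x\le\lambda^{-h}+\eta^{1-h}$. By (3.6), $|m|\ge1/2$ there if $\eta$ is small and $\lambda$ is large. On the vertical segment write $f=zG_-/m+zG_+/m$. By (3.4), the first term contributes at most $\sqrt{\rho_0}$. For the second, Cauchy's theorem replaces the segment by the two horizontal sides of the half-strip. By (3.1) and (3.4), its contribution is at most
$$
C\mathcal N\int_\lambda^\infty\frac{x^{1-h}+(\eta\Omega)^{1-h}}{x^2}\,dx\le C\mathcal N\big(\lambda^{-h}+\eta^{1-h}\big),
$$
where $C$ does not depend on $\eta$. Fix $\eta$ so that this is at most $\mathcal N/2$ for large $\lambda$.

On the joining segments $\Theta\le2$. By (3.1) and (3.8), they contribute at most
$$
C\Omega^{-h}A^{1/2}\int_{\lambda/(2+\log A)}^\lambda x^{-3/2}dx\le C\sqrt{\rho_0}\,A^{3/4}.
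$$

On the curves $|x'(\omega)|\le1$, and (3.8) gives $|f|\le C(\mathcal Mf_0+\mathcal Mf_1)$. Put $\Xi_k:=2^k\eta\Omega$. By the Cauchy–Schwarz inequality and (3.2) with $\xi=x(2\Xi_k)$, the square of their contribution is at most
$$
C\sum_{k\ge0}\Xi_k^{-2h}\min\Big\{1,\frac{\Theta(2\Xi_k)+\log A}\lambda\Big\}\le C\rho_0(1+\log A)+C\sum_{k\ge0}\min\Big\{\Xi_k^{-2h},\frac{\Xi_k^{1-3h}}{\lambda^2}\Big\}.
$$
The two entries of the last minimum coincide at $\Xi_k=\Omega^2$. The last sum is therefore $O(\Omega^{-4h})$ for $h<1/3$, $O(\lambda^{-2}\log\lambda)$ for $h=1/3$, and $O(\Omega^{1-3h}\lambda^{-2})$ for $h>1/3$. In each case it is $O(\rho(\lambda))$.

Taking the supremum over $\Phi$ and dividing by $\sqrt{\rho_0}$, we obtain
$$
A\le\frac A2+CA^{3/4}+C\sqrt{\rho(\lambda)/\rho_0}.
$$
Hence $A\le C\sqrt{\rho(\lambda)/\rho_0}$, as required. ∎

### 3.2. A regularized feedback for the approximated kernel

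Let $\tilde K\in\mathcal K$ have resolvent $\tilde R$, and let $\varepsilon>0$. On $L^2([0,t])$ define $\mathcal R_tv:=\tilde R*v$ and
$$
\phi_t(s):=\tilde R(T-s),\qquad F_t:=(\mathcal R_t\mathcal R_t^*+\varepsilon^2)^{-1}\mathcal R_t\phi_t.
$$
The function $F_t$ solves a Fredholm equation of the second kind with continuous data, so $F_t(s)$ is continuous in $(t,s)$. For a path $X$, let $u$ solve
$$
u(t)=-\gamma_{\tilde K}(t)\Big[y_{\tilde K}+\alpha\langle\phi_t,u\rangle+\big\langle F_t,\;X-X_0-\tilde R*(\alpha u-\beta X_0)\big\rangle\Big], \tag{3.9}
$$
with scalar products in $L^2([0,t])$. This is a linear Volterra equation of the second kind for $u$ with a bounded kernel. It defines an affine feedback $\pi^{\tilde K,\varepsilon}$.

**Theorem 3.3.** *For all sufficiently small $\varepsilon$ and all $K,\tilde K\in\mathcal K$ with $\|K-\tilde K\|_\infty\le\varepsilon$, the closed loop for $(\pi^{\tilde K,\varepsilon},K)$ has a unique strong solution, and*
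$$
\operatorname{Reg}(\pi^{\tilde K,\varepsilon},K)\le C\rho\big(\log(1/\varepsilon)\big).
$$

*Proof.* Write $\rho$ for $\rho(\log(1/\varepsilon))$ and put $v_t:=\phi_t-\mathcal R_t^*F_t$. Then $\mathcal R_tv_t=\varepsilon^2F_t$, and so
$$
\langle\phi_t,v_t\rangle=\|v_t\|^2+\varepsilon^2\|F_t\|^2=:d_t^2.
$$
If $d_t>0$, then by (2.2) Theorem 3.2 applies to $\tilde R$, $v=v_t/d_t$ and $\phi(r)=\tilde R((T-t+r)\wedge T)$. It gives $d_t=\langle\phi_t,v\rangle\le C\sqrt\rho$. Thus
$$
\|v_t\|^2+\varepsilon^2\|F_t\|^2\le C\rho. \tag{3.10}
$$
By (2.3), in the closed loop
$$
X-X_0-\tilde R*(\alpha u-\beta X_0)=\sigma\tilde R*dW+(R-\tilde R)*dU.
$$
The stochastic Fubini theorem turns (3.9) into
$$
u=-\gamma_{\tilde K}(Y_{\tilde K}+E),\qquad E(t):=-\sigma\int_0^tv_t\,dW+\big\langle F_t,(R-\tilde R)*dU\big\rangle. \tag{3.11}
$$
By (2.2) and (3.10), this is a linear Volterra equation for $u$ with kernel bounded by $C$ and a Gaussian forcing term with second moment at most $C$. It has a unique solution, and $\|u\|_2\le C$. The same estimates then give $\mathbb E|E(t)|^2\le C\rho$. By items 1) and 3) of Proposition 2.2, the regret is at most $C(\rho+\varepsilon^2)\le C\rho$. ∎

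Take $\tilde K=K_{n-1}$ and $\varepsilon=H(T/2)^h(n-1)^{-h/2}$. In view of (2.4), this proves the upper bound in Theorem 2.5.

**Remark 3.4.** For $\tilde K=K_{n-1}$, the bracket in (3.9) is the Kalman–Bucy estimate of $Y_{\tilde K}(t)$ in the finite-dimensional lifted model, computed as if $X$ were measured in white noise of intensity $\sigma\varepsilon$. Taking instead $\tilde K=K$ and $\varepsilon\to0$ shows that $\inf_\pi\operatorname{Reg}(\pi,K)=0$ for every $K\in\mathcal K$. So $J^*(K)$ is also the optimal value of a firm that knows $K$ and observes only $X$.

## 4. Lower bound via zeros in the right half-plane

### 4.1. Construction of the nominal kernel

Throughout this section $n$ is sufficiently large. Define $t_0$, $\lambda$ and a time window by
$$
t_0:=T/6,\qquad e^{\lambda t_0}=n^{100},\qquad\mathcal T:=[1.9\,t_0,\;2t_0].
$$
Every fixed power of $\lambda$ is $n^{o(1)}$. Choose a finite sequence of integers $N_j$ as follows:

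- for $h>1/3$, the single term $N_1=1$;
- for $h=1/3$, all terms $N_j=4^{j-1}\le\lambda^{1/10}$, $j\ge1$;
- for $h<1/3$, the single term $N_1=\lfloor c_*\lambda\rfloor$.

Put $M:=2\sum_jN_j$. If $c_*=c_*(T)>0$ is small enough, then in all three cases
$$
M\le\lambda/10,\qquad23^M\le n,\qquad(4e\lambda/N_j)^{N_j}\le n. \tag{4.1}
$$
For a constant $\kappa\in(0,1)$, to be fixed below, let
$$
\omega_j:=\Big(\frac{N_j\lambda}\kappa\Big)^{1/(1-h)},\qquad\Sigma:=\sum_j\omega_j^{-2h}\frac{N_j}\lambda.
$$
Substitution shows that
$$
\Sigma\ge c\,\kappa^{2h/(1-h)}\rho(\log n). \tag{4.2}
$$
Consider the $M$ points $\mathcal Z:=\{\lambda+k\pm i\omega_j:\ k=0,\dots,N_j-1\}$ and the Blaschke product
$$
B(z):=\prod_{\zeta\in\mathcal Z}\frac{z-\zeta}{z+\bar\zeta}=1+\widehat b(z).
$$
Here $b$ is a real exponential polynomial, because $\mathcal Z$ is closed under conjugation.

Let $R_\circ(t):=e^{-\beta t}$, which is the resolvent of the constant kernel $1$. Fix a smooth function $\chi$ equal to $1$ on $[0,T/3]$ and to $0$ on $[2T/3,T]$. Set
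$$
R(t):=R_\circ(t)+\chi(t)(R_\circ*b)(t)+(1-\chi(t))\sqrt\kappa\sum_j\omega_j^{-h}\cos\big(\omega_j(T-t)\big).
$$
The *nominal kernel* $K$ is the solution of $K=R+\beta R*K$. It is smooth, and its resolvent is $R$. For $s\in[0,2t_0]$,
$$
R(s)=\big(R_\circ*(\mathbb I+b)\big)(s),\qquad R(T-s)=e^{-\beta(T-s)}+\sqrt\kappa\sum_j\omega_j^{-h}\cos(\omega_js). \tag{4.3}
$$
The first formula will hide the frequencies $\omega_j$ from the firm. The second makes them matter for the terminal goodwill.

In the next two proofs the constants $C$ do not depend on $\kappa$.

**Proposition 4.1.** *If $\kappa$ is small enough, then $K(0)=1$ and $[K]_h\le H/2$.*

*Proof.* Enumerate $\mathcal Z$ as $\zeta_1,\dots,\zeta_M$ and put $g_k:=\sqrt{2\operatorname{Re}\zeta_k}$. Let $\mathcal A$ be the lower triangular matrix with diagonal entries $-\bar\zeta_k$ and entries $-g_kg_l$ for $l<k$. Then $\mathcal A+\mathcal A^*=-gg^\top$, so $\|e^{t\mathcal A}\|\le1$ for $t\ge0$. Also
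$$
1-g^\top(z-\mathcal A)^{-1}g=\frac{\det(z+\mathcal A^*)}{\det(z-\mathcal A)}=B(z),
$$
and hence $b(t)=-g^\top e^{t\mathcal A}g$.

Let $\mathcal D:=\operatorname{diag}(\operatorname{Im}\zeta_k)$. We have $\|\mathcal A-i\mathcal D\|\le|g|^2\le3\lambda M=o(\omega_1)$. Fix $\omega=\pm\omega_j$. Consecutive frequencies have ratio $8$, so the circle $|z-i\omega|=\omega_j/2$ is at distance at least $\omega_j/4$ from the spectrum of $i\mathcal D$. Thus $\|(z-\mathcal A)^{-1}\|\le8/\omega_j$ on it.

Let $\Pi$ and $\Pi^0$ be the Riesz projections of $\mathcal A$ and $i\mathcal D$ for this circle. Their contour integrals give
$$
\|\Pi-\Pi^0\|\le C\lambda M/\omega_j,\qquad\|\mathcal A^{-1}\Pi\|\le C/\omega_j.
$$
Consequently,
$$
|\Pi g|+|\Pi^*g|\le2|\Pi^0g|+C(\lambda M)^{3/2}/\omega_j\le C\sqrt{\lambda N_j}.
$$
For $h\ne1/3$ the last inequality follows from $M=2N_1$. For $h=1/3$ it follows from $M\le3\lambda^{1/10}$ and $\omega_j\ge\lambda^{3/2}$.

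The projections $\Pi$ sum to the identity, so $b$ is the sum of the functions $b_\omega(t):=-g^\top\Pi e^{t\mathcal A}\Pi g$. Since $\lambda N_j=\kappa\omega_j^{1-h}$, the preceding bounds give
$$
\Big|\int_t^{t+d}b_\omega\Big|\le C\kappa\min\{d\,\omega_j^{1-h},\ \omega_j^{-h}\}.
$$
The sum of these minima over the geometric sequence $\omega_j$ is at most $Cd^h$. Thus $b_1:=1*b$ satisfies $\|b_1\|_{C^h}\le C\kappa$, and so does $R_\circ*b=b_1-\beta R_\circ*b_1$. The same summation bounds the cosine series. Therefore $\|R-R_\circ\|_{C^h}\le C\sqrt\kappa$.

Gronwall's inequality gives $\|K\|_\infty\le C$, and by (2.1),
$$
K-1=(\mathbb I+\beta K)*(\mathbb I+\beta\cdot1)*(R-R_\circ).
$$
As $R-R_\circ$ vanishes at zero, $K(0)=1$ and $[K]_h\le C\sqrt\kappa$. ∎

**Proposition 4.2.** *If $\kappa$ is small enough, then for each $t\in\mathcal T$ there is a function*
$$
v(s)=\sum_{\zeta\in\mathcal Z}c_\zeta e^{\zeta(s-t_0)},\qquad c_{\bar\zeta}=\overline{c_\zeta},\qquad|c_\zeta|\le n^{-88},
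$$
*such that*
$$
\int_0^tv^2\le2,\qquad\int_0^tR(T-s)v(s)\,ds\ge\tfrac18\sqrt{\kappa\Sigma}.
$$

*Proof.* Let $\psi_j$ be the survival function of a sum of independent exponential variables with rates $\lambda,\lambda+1,\dots,\lambda+N_j-1$. Thus
$$
\psi_j(r)=\sum_{k=0}^{N_j-1}\nu_{jk}e^{-(\lambda+k)r},\qquad\nu_{jk}=\prod_{0\le l<N_j,\ l\ne k}\frac{\lambda+l}{l-k}.
$$
By (4.1),
$$
\sum_k|\nu_{jk}|\le\frac{(4\lambda)^{N_j-1}}{(N_j-1)!}\le\Big(\frac{4e\lambda}{N_j}\Big)^{N_j}\le n.
$$
In particular $\psi_j(r)\le ne^{-\lambda r}$. Since $\int_0^\infty\psi_j=\sum_k(\lambda+k)^{-1}$, we obtain
$$
\frac{N_j}{2\lambda}\le\int_0^t\psi_j\le\frac{N_j}\lambda.
$$
Define
$$
v(s):=\Sigma^{-1/2}\sum_j\omega_j^{-h}\psi_j(t-s)\cos(\omega_js).
$$
As $\Sigma^{-1/2}\omega_j^{-h}\le\sqrt\lambda$, this function has the required form with $|c_\zeta|\le\sqrt\lambda\,n\,e^{-\lambda(t-t_0)}\le n^{-88}$.

For a monotone $\psi$ with values in $[0,1]$ we have $|\int_0^t\psi(s)\cos(\omega s)ds|\le2/|\omega|$. Apply this to $\psi_j(t-s)$, to $\psi_j(t-s)\psi_l(t-s)$ and to $\psi_j(t-s)e^{-\beta(T-s)}$. All nonzero sums and differences of the frequencies are at least $\omega_1$ in modulus, and $\sum_j\omega_j^{-h}\le C\omega_1^{-h}$. Using (4.3), we get
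$$
\int_0^tv^2\le1+\frac{C\omega_1^{-1-h}}\Sigma,\qquad\int_0^tR(T-s)v(s)ds\ge\Sigma^{-1/2}\Big(\frac{\sqrt\kappa\,\Sigma}4-C\omega_1^{-1-h}\Big).
$$
Finally, $\omega_1^{-1-h}=\kappa\,\omega_1^{-2h}/(N_1\lambda)\le\kappa\Sigma$. Both claims follow for small $\kappa$. ∎

We now fix $\kappa$, independently of $n$, so that both propositions hold.

### 4.2. Perturbations that vanish at the sampling points

Let $Q$ be the set of vectors $\theta=(\theta_\zeta)_{\zeta\in\mathcal Z}$ with $\theta_{\bar\zeta}=\overline{\theta_\zeta}$ and $\max|\theta_\zeta|\le n^{-80}$. It is a ball in a real normed space of dimension $M$. Put $q^0_\zeta(r):=e^{\zeta(r-t_0)}\mathbf 1_{\{r\ge t_0\}}$.

**Proposition 4.3.** *Let $\mathcal S\subset[0,T]$ have at most $n$ points. There exist kernels $K_\theta\in\mathcal K$, $\theta\in Q$, and piecewise smooth functions $q_\zeta$ on $[0,2t_0]$, with $q_{\bar\zeta}=\overline{q_\zeta}$, such that*

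1) *$K_\theta=K$ on $\mathcal S$ and $\|K_\theta-K\|_\infty\le n^{-78}$;*

2) *$q_\zeta=0$ on $[0,t_0)$ and $\|q_\zeta-q^0_\zeta\|_{L^2([0,2t_0])}\le n^{55}$;*

3) *on $[0,2t_0]$, the resolvent of $K_\theta$ equals $R+R*q_\theta$, where $q_\theta:=\sum_\zeta\theta_\zeta q_\zeta$.*

*Proof.* The Laplace transform of $(\mathbb I+b)*e^{\zeta\,\cdot}$ is
$$
\frac1{z+\bar\zeta}\prod_{\zeta'\ne\zeta}\Big(1-\frac{2\operatorname{Re}\zeta'}{z+\overline{\zeta'}}\Big).
$$
Each factor in the product is the transform of a measure of total variation $3$. So this function is bounded by $3^M\le n$. By (4.3),
$$
\delta^0_\zeta:=(\mathbb I+\beta K)^{*2}*R*q^0_\zeta
$$
is Lipschitz on $[0,2t_0]$ with constant $Cn$, and it vanishes on $[0,t_0]$. Extend it by a constant to $[2t_0,T]$ and set
$$
\delta_\zeta(r):=\min\{1,\ n^{70}\operatorname{dist}(r,\mathcal S)\}\,\delta^0_\zeta(r),\qquad K_\theta:=K+\sum_\zeta\theta_\zeta\delta_\zeta.
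$$
Each $\delta_\zeta$ is bounded by $Cn$ and has Lipschitz constant at most $Cn^{71}$. Item 1) follows. The Lipschitz constant of $K_\theta-K$ is at most $n^{-8}$, so $K_\theta\in\mathcal K$.

Write $1/B=1+\widehat a$. Then $a(r)=\frac1{2\pi i}\oint e^{zr}B(z)^{-1}dz$, where the contour is the boundary of the rectangle
$$
0.9\lambda\le\operatorname{Re}z\le1.2\lambda,\qquad|\operatorname{Im}z|\le\max_j\omega_j+\lambda.
$$
On this contour $|z-\zeta|\ge\lambda/10$ for all $\zeta\in\mathcal Z$, so $|1/B|\le23^M\le n$. Hence
$$
|a(r)|+|a'(r)|\le n^2e^{1.2\lambda r},\qquad r\ge0. \tag{4.4}
$$
Let $f:=\delta_\zeta-\delta^0_\zeta$ and
$$
w:=(\mathbb I+a)*(f'+\beta f)=f'+(\beta+a(0))f+(a'+\beta a)*f.
$$
By (4.3), $R*w=f$ on $[0,2t_0]$. The function $f$ is supported in a set of measure at most $2n^{-69}$. Therefore $\|f\|_{L^1}\le Cn^{-68}$ and $\|f'\|_{L^2}\le n^{37}$. Since $f$ vanishes on $[0,t_0]$, we need (4.4) only for $r\le t_0$, where its right-hand side is at most $n^{122}$. Thus $\|w\|_{L^2([0,2t_0])}\le Cn^{54}$.

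Put $q_\zeta:=q_\zeta^0+(\mathbb I-\beta R)^{*2}*w$. This function is piecewise smooth and satisfies 2). Moreover,
$$
R*q_\zeta=(\mathbb I-\beta R)^{*2}*\delta_\zeta\quad\text{on }[0,2t_0].
$$
Let $R_\theta$ be the resolvent of $K_\theta$. Both $K_\theta-K$ and $R_\theta-R$ vanish on $[0,t_0]$, so their convolution vanishes on $[0,2t_0]$. On that interval (2.1) becomes $R_\theta-R=(\mathbb I-\beta R)^{*2}*(K_\theta-K)$, which proves 3). ∎

### 4.3. Regret of an arbitrary feedback

**Theorem 4.4.** *There is $c>0$ such that, for all sufficiently large $n$, the nominal kernel $K$ has the following property. For every set $\mathcal S\subset[0,T]$ of at most $n$ points and every feedback $\pi$, the kernels of Proposition 4.3 satisfy*
$$
\sup_{\theta\in Q}\operatorname{Reg}(\pi,K_\theta)\ge c\,\rho(\log n).
$$

*Proof.* Suppose that the supremum is smaller than some $r_*\le1$. We show that $r_*\ge c\Sigma$, which suffices by (4.2). For each $\theta$, choose a closed-loop solution with $J^*(K_\theta)-J_{K_\theta}(u)<r_*$, and denote its probability measure by $\mathbb P_\theta$. By Proposition 2.2, $\|u\|_2\le C$ for all of them.

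*Step 1: the likelihood.* On $[0,2t_0]$ define
$$
Z(s):=U(s)+\int_0^s(q_\theta*dU)(r)\,dr.
$$
By (2.3) and Proposition 4.3,
$$
X=X_0+R*dZ=X_0+Z+R'*Z.
$$
Hence $u(s)=\bar\pi(s,Z)$ for a progressively measurable $\bar\pi$ that does not depend on $\theta$.

As $q_\theta$ vanishes on $[0,t_0)$, we have $Z=U$ on $[0,t_0]$, and $q_\theta*dU=q_\theta*dZ=:V_\theta$ on $[0,2t_0]$. The function $V_\theta$ is defined pathwise by integration by parts. It is linear in $\theta$ and depends only on $Z|_{[0,t_0]}$. Thus
$$
dZ=\mathfrak b_\theta\,ds+\sigma dW,\qquad\mathfrak b_\theta:=\alpha\bar\pi-\beta X_0+V_\theta. \tag{4.5}
$$
Fix $t\in\mathcal T$, and let $\mu$ be the law of $\sigma W$ on $C([0,t])$. By [17, Theorems 7.5 and 7.6], a process of the form (4.5) whose drift is almost surely square integrable has a law absolutely continuous with respect to $\mu$, with density
$$
L_\theta=\mathbf 1_{\{\int_0^t\mathfrak b_\theta^2<\infty\}}\exp\Big(\frac1{\sigma^2}\int_0^t\mathfrak b_\theta\,dZ-\frac1{2\sigma^2}\int_0^t\mathfrak b_\theta^2\,ds\Big).
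$$
The indicator does not depend on $\theta$. We choose versions of the stochastic integrals that are affine in $\theta$. Then, for every path and all $\theta,\eta$ with $\theta\pm\eta\in Q$,
$$
L_{\theta+\eta}L_{\theta-\eta}=L_\theta^2\exp\Big(-\frac1{\sigma^2}\int_0^tV_\eta^2\Big). \tag{4.6}
$$
Build $Y_K$ from the nominal kernel and the pair $(u,W)$ of the solution for $K_\theta$. By (4.5), $u(t)+\gamma_K(t)Y_K(t)$ equals
$$
\Delta_\theta:=\Delta_0(Z)-\gamma_K(t)\int_0^tR(T-s)V_\theta(s)\,ds, \tag{4.7}
$$
where the functional $\Delta_0$ does not depend on $\theta$. By (4.3), $R(T-t)\ge e^{-\beta T}/2$, so $\gamma_K(t)\ge c$.

*Step 2: a good event.* Put $Z_\zeta:=\int_0^{t_0}e^{-\zeta r}dZ(r)$. Let $\mathcal G$ be the event that, for all $\zeta\in\mathcal Z$,
$$
|Z_\zeta|\ge\frac1n,\qquad\big\|q_\zeta*dZ-Z_\zeta e^{\zeta(\cdot-t_0)}\big\|_{L^2([0,2t_0])}\le n^{56}.
$$
It depends only on $Z|_{[0,t_0]}$.

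Under $\mu$, the real or the imaginary part of $Z_\zeta$ is Gaussian with variance at least $c/\lambda$. So the first condition fails with probability at most $C\sqrt\lambda/n$.

In the second condition, the value of the function at $s$ is
$$
\int_0^{t_0}\big(q_\zeta(s-r)-e^{\zeta(s-r-t_0)}\big)dZ(r),
$$
with $q_\zeta=0$ at negative times. The integrand has $L^2$ norm at most $\|q_\zeta-q_\zeta^0\|_{L^2}+1\le n^{55}+1$. By Chebyshev's inequality, the second condition fails with probability at most $Cn^{-2}$. Summing over $\zeta$ gives $\mu(\mathcal G^c)\le n^{-1/2}$.

The relative entropy of the $\mathbb P_\theta$-law of $Z|_{[0,t_0]}$ with respect to its $\mu$-law is
$$
\frac1{2\sigma^2}\mathbb E_\theta\int_0^{t_0}(\alpha u-\beta X_0)^2ds\le C.
$$
The data processing inequality gives $\mathbb P_\theta(\mathcal G^c)\log(1/\mu(\mathcal G^c))\le C+\log2$. Therefore
$$
\mathbb P_\theta(\mathcal G)\ge1/2,\qquad\theta\in Q. \tag{4.8}
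$$

*Step 3: comparison of nearby parameters.* Fix a path in $\mathcal G$. With $v$ and $c_\zeta$ from Proposition 4.2, put $\eta_\zeta:=c_\zeta/Z_\zeta$. Then $\eta_{\bar\zeta}=\overline{\eta_\zeta}$ and
$$
\max_\zeta|\eta_\zeta|\le n^{-87},\qquad\|V_\eta-v\|_{L^2([0,t])}\le Mn^{-87}n^{56}\le n^{-30}.
$$
It follows that
$$
\int_0^tV_\eta^2\le4,\qquad\int_0^tR(T-s)V_\eta(s)ds\ge c\sqrt\Sigma.
$$
Let $\theta\in Q':=(1-n^{-7})Q$, so that $\theta\pm\eta\in Q$. By (4.6), one of the two numbers $L_{\theta\pm\eta}$ is at least $e^{-2/\sigma^2}L_\theta$. By (4.7), $\Delta_\theta^2+\Delta_{\theta\pm\eta}^2\ge c\Sigma$ for either sign. Hence
$$
L_{\theta-\eta}\Delta_{\theta-\eta}^2+L_\theta\Delta_\theta^2+L_{\theta+\eta}\Delta_{\theta+\eta}^2\ge c\,\Sigma\,L_\theta.
$$
The shift $\eta$ depends on the path but not on $\theta$. Integrating over $Q'$ and using translation invariance of Lebesgue measure, we get
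$$
3\int_QL_\theta\Delta_\theta^2\,d\theta\ge c\,\Sigma\int_{Q'}L_\theta\,d\theta.
$$
Now integrate over $\mathcal G$ with respect to $\mu$. By (4.8) and $|Q'|=(1-n^{-7})^M|Q|\ge|Q|/2$,
$$
\frac1{|Q|}\int_Q\mathbb E_\theta\big(u(t)+\gamma_K(t)Y_K(t)\big)^2d\theta\ge c\,\Sigma.
$$
This holds for every $t\in\mathcal T$. So there is $\theta\in Q$ with $\mathbb E_\theta\int_{\mathcal T}(u+\gamma_KY_K)^2dt\ge c\Sigma$. Items 1) and 3) of Proposition 2.2 give
$$
r_*>a_1\mathbb E_\theta\int_{\mathcal T}\big(u+\gamma_{K_\theta}Y_{K_\theta}\big)^2dt\ge c\,\Sigma-Cn^{-156}\ge\frac c2\,\Sigma.\qquad∎
$$

To finish the proof of Theorem 2.5, run any $n$-point scheme on the nominal kernel. Let $\mathcal S$ be the set of points it evaluates and $\pi$ the feedback it returns. Every $K_\theta$ agrees with $K$ on $\mathcal S$. By induction over the evaluations, the scheme makes the same choices for $K_\theta$ and returns the same $\pi$. The lower bound now follows from Theorem 4.4.

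## 5. Examples and remarks

**Example 5.1** (*sharpness of the stability estimate*). Take $R$ from Section 4.1 and $v$ from Proposition 4.2. The first estimate in the proof of Proposition 4.3 gives $|R*e^{\zeta(\cdot-t_0)}|\le Cn^{-99}$ on $[0,t]$. Hence $v/\sqrt2$ satisfies the hypotheses of Theorem 3.2 with $\varepsilon=1/n$. For $\phi(r)=R((T-t+r)\wedge T)$ we have $\|\phi\|_{C^h}\le C$ and
$$
(\phi*v)(t)\ge c\sqrt{\rho(\log n)}.
$$
So the order in Theorem 3.2 cannot be improved for any $h\in(0,1)$, including the logarithmic factor at $h=1/3$.

**Example 5.2** (*dead time*). Some condition at the origin is needed for any upper bound that tends to zero. Let $K(t)=(t-T/2)^+$. Then $R=K$ on $[0,T]$ and $X=X_0$ on $[0,T/2]$, so every feedback is deterministic on $[0,T/2]$. Item 1) of Proposition 2.2 does not use $K(0)=1$, and it gives
$$
\operatorname{Reg}(\pi,K)\ge a_1\sigma^2\int_0^{T/2}\gamma_K(t)^2\int_0^t\Big(\frac T2-s\Big)^2ds\,dt>0
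$$
for all $\pi$, even though the kernel is known.

**Remark 5.3.** The lower bound holds for every class that contains $\mathcal K$, in particular for the full Hölder ball with no condition on $K(0)$. Positivity of the kernel does not remove it, since all kernels in $\mathcal K$ are positive when $HT^h<1$.

Theorems 3.3 and 4.4 also cover a kernel that is known only up to a uniform error $\varepsilon$. Choose $n$ minimal with $n^{-78}\le\varepsilon$. The best worst-case regret over $\mathcal K$ is then seen to have the exact order $\rho(\log(1/\varepsilon))$.

**Remark 5.4.** Theorem 2.5 is a worst-case statement, and the unfavourable kernels depend on $n$. It leaves room for faster rates at a particular kernel or in a parametric family. It does not cover randomized sampling or schemes with access to exact integrals of $K$. The assumption $a_3>0$ is essential: for $a_3=0$ no feedback is needed, and the polynomial bound of [8] applies.
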